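# Ignorable censoring in nonparametric copula estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Copula estimators for censored pairs of lifetimes reweight the uncensored pairs. We ask when the weights can be omitted, that is, when the uncensored pairs have the same copula as the whole population. Censoring is assumed independent of the lifetimes, with a follow-up covering their support. When the two censoring variables are independent of each other and the copula density is smooth with a positive local dependence function, we find all the solutions. There is at most one for each proportion of uncensored pairs, and in suitable time scales they all act as translations. Among shared frailty models, only the reciprocal Beta$(2-\alpha,\alpha)$ frailties, up to scale, admit a solution at every level of censoring. Dependent censoring variables behave very differently: they can turn any copula with a positive $C^2$ density on the closed unit square into any other such copula.

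**Key words:** Copula function, bivariate censoring, complete-case analysis, local dependence, frailty, truncation invariance, Lorentzian isometry.

**Short title:** Ignorable censoring for copulas.

# 1 Introduction

The copula of a pair of lifetimes is unaffected by increasing changes of the two time scales. With complete data, it is estimated from the ranks by the empirical copula of Deheuvels (1979). Gribkova and Lopez (2013) extended this estimator to bivariate right censoring. They keep the pairs in which both lifetimes are observed, and weight each of them by the inverse of its estimated probability of being observed. The weights require an estimate of the censoring law, and weak convergence on the whole square is obtained under tail conditions.

For the joint distribution function, some correction is unavoidable, since short lifetimes are over-represented among the uncensored pairs. For the copula this is less clear. If censoring merely distorts the two time scales, the uncensored pairs have the wrong distribution but the right copula. We then call the censoring *ignorable*. In that case, rank procedures designed for complete data can be applied to the uncensored pairs without modification. The aim of the present paper is to determine when this happens.

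The closest earlier work concerns truncation, which corresponds to censoring at fixed times. Oakes (2005) characterized the Clayton family, among absolutely continuous copulas, by its invariance under all bivariate truncations; see also Charpentier and Juri (2006). Durante and Jaworski (2012) described the copulas that are invariant under all truncations of one variable, and Hofert (2021) studied truncated Archimedean copulas. The characterizations in these papers use invariance at a continuum of thresholds, and their mechanisms remove part of the support. To our knowledge, the question has not been considered for random censoring.

We study random censoring that is independent of the lifetimes and covers their support. Our main result concerns mutually independent censoring variables and smooth copula densities with a positive local dependence function. It describes every ignorable censoring of every such copula, and does not presuppose a family of invariances. In particular, an ignorable censoring is determined by the proportion of pairs it leaves uncensored. For Archimedean copulas generated by a frailty, we solve the problem explicitly. The classical families, Clayton's included, admit no solution, whereas another one-parameter family admits one at every level of censoring. We finally show that uniqueness breaks down when the censoring variables may be dependent.

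The starting point is the observation of Holland and Wang (1987) that the local dependence function $\partial_u\partial_v\log c$ of a density $c$ is unchanged by marginal reweighting. We read this function as a Lorentzian metric, as Kim and McCann (2010) do with the mixed derivative of a transport cost. An ignorable censoring then defines an isometry. The resulting group is studied by conjugation and ordering arguments of the kind used for groups acting on an interval (see Navas (2011)).

The paper is organized as follows. Section 2 gives the model and two examples. Independent censoring variables are treated in section 3, frailty models in section 4, and dependent censoring variables in section 5. The longer proofs are gathered in the Appendix section.

# 2 Model description and examples

## 2.1 General setup

Let $(T_1,T_2)$ have continuous margins $F_1,F_2$ and copula $\mathfrak C$, and put $U_j=F_j(T_j)$. The censoring vector $(C_1,C_2)$ is independent of $(T_1,T_2)$. We observe $n$ i.i.d. copies of $\min(T_j,C_j)$ and $\delta_j=\mathbb 1_{T_j\le C_j}$, $j=1,2$. For $0<u,v<1$, define

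$$\bar G(u,v)=\mathbb P\big(C_1\ge F_1^{-1}(u),\,C_2\ge F_2^{-1}(v)\big),\qquad p=\mathbb P(\delta_1\delta_2=1)=\int\bar G\,d\mathfrak C .$$

Censoring laws with the same $\bar G$ are identified. Unless otherwise stated, every censoring in this paper satisfies the following assumption.

**Assumption 1** *We have $\bar G>0$ on $(0,1)^2$, $\bar G(0+,0+)=1$, and $p<1$.*

The first condition expresses that follow-up covers the support, as in Gribkova and Lopez (2013). The second excludes pairs lost from the outset, which would only thin the sample. The third excludes the absence of censoring.

We speak of a *product censoring* if $\bar G(u,v)=a(u)b(v)$, as is the case when $C_1$ and $C_2$ are independent. This includes the censoring of $T_1$ alone ($b=1$), and both models in the simulation study of Gribkova and Lopez (2013).

Given $\delta_1\delta_2=1$, the pair $(U_1,U_2)$ has law $p^{-1}\bar G\,d\mathfrak C$. Denote its copula by $\mathfrak C^G$ and its marginal distribution functions by $\phi_1,\phi_2$. The latter are increasing Lipschitz bijections of $[0,1]$. The censoring is **ignorable** if $\mathfrak C^G=\mathfrak C$. When $\mathfrak C$ has a density $c$, this means that

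$$c(\phi_1(u),\phi_2(v))\,\phi_1'(u)\phi_2'(v)=p^{-1}\bar G(u,v)\,c(u,v)\quad\text{a.e.}\tag{2.1}$$

Let $N$ be the number of uncensored pairs and $\mathfrak C_n^0$ their empirical copula. This is the discrete estimator of Gribkova and Lopez (2013) with equal weights.

**Proposition 2.1** *The estimator $\mathfrak C_n^0$ is uniformly consistent for $\mathfrak C$ if and only if the censoring is ignorable. In that case, given $N$, the ranks of the uncensored pairs have exactly the law of the ranks of a complete sample of size $N$.*

**Proof.** Given $N$, the uncensored pairs are i.i.d. with continuous margins and copula $\mathfrak C^G$. The law of their ranks depends only on this copula. Since $N/n\to p>0$, the estimator converges uniformly to $\mathfrak C^G$ (Deheuvels (1979)). ■

Suppose the censoring is ignorable and the complete-data empirical copula process has a weak limit $\mathbb Z$ (see Segers (2012)). Then $\sqrt n(\mathfrak C_n^0-\mathfrak C)\rightsquigarrow p^{-1/2}\mathbb Z$ in $l^\infty([0,1]^2)$, with no tail condition on the censoring.

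## 2.2 Examples

**Example 1: both lifetimes are censored**

Let $0<\alpha<2$, and let $(T_1,T_2)$ have density proportional to

$$(t_1+t_2)^{-\alpha}e^{-(t_1+t_2)},\qquad t_1,t_2>0 .$$

Its survival copula is Archimedean with a gamma radial part, as in McNeil and Nešlehová (2010). Let $C_1,C_2$ be independent exponential variables with rate $\beta$. The uncensored pairs are distributed as $(T_1,T_2)/(1+\beta)$. The censoring is therefore ignorable for every $\beta>0$, with $p=(1+\beta)^{\alpha-2}$.

For $\beta\ge1$, the inverse probability weights have second moment $E[e^{\beta(T_1+T_2)}]=\infty$. Assumption 4 of Gribkova and Lopez (2013) then fails, although the unweighted estimator is unaffected.

**Example 2: only one lifetime is censored**

Let $T_1$ and $C_1$ be exponential, and let $T_2=T_1^\theta\varepsilon$ be always observed. Here $\theta>0$, and $\varepsilon>0$ is independent of $T_1$. Conditioning on $T_1\le C_1$ rescales $T_1$ and leaves the law of $\varepsilon$ unchanged. Both coordinates are thus rescaled, and the censoring is ignorable.

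# 3 Independent censoring variables

Section 3.1 turns ignorability into a symmetry of the copula. The classification is stated in section 3.2.

## 3.1 Symmetries of the local dependence function

Suppose that $c$ is positive and continuous on $(0,1)^2$. For a rectangle $R=[u,u']\times[v,v']$ in this square, set

$$\Gamma(R)=\log\frac{c(u,v)\,c(u',v')}{c(u,v')\,c(u',v)} .$$

Let $\mathcal G$ be the group of maps $\Psi(u,v)=(\psi_1(u),\psi_2(v))$, with $\psi_1,\psi_2$ increasing bijections of $(0,1)$, such that $\Gamma(\Psi(R))=\Gamma(R)$ for all $R$.

For an ignorable product censoring, take logarithms and mixed differences in (2.1). All factors depending on a single variable cancel. This gives $\Gamma(\Phi(R))=\Gamma(R)$ for almost all $R$, where $\Phi=(\phi_1,\phi_2)$, and then for all $R$ by continuity. Hence

$$\Phi\in\mathcal G.\tag{3.1}$$

**Assumption 2** *The density $c$ is positive and $C^\infty$ on $(0,1)^2$, and $\gamma=\partial_u\partial_v\log c>0$.*

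This is a smooth, strict form of total positivity. It holds for Gaussian copulas with positive correlation and for all the frailty models of section 4.

**Lemma 3.1** *Let Assumption 2 hold.*

1. *Every $\Psi\in\mathcal G$ is a smooth isometry of the metric $\gamma\,du\,dv$. The function*
$$J_\Psi(u,v)=\frac{c(\psi_1(u),\psi_2(v))\,\psi_1'(u)\psi_2'(v)}{c(u,v)}$$
*is the product of a function of $u$ and a function of $v$, and $J_{\Psi\circ\Psi'}=(J_\Psi\circ\Psi')J_{\Psi'}$.*
2. *For an ignorable product censoring, $\bar G=pJ_\Phi$. Moreover, each $\phi_j$ is concave, $\phi_j(u)>u$ on $(0,1)$, and $1<\phi_j'(0+)<\infty$.*

**Proof.** We have $\Gamma(R)=\iint_R\gamma$. For fixed $u_0$ and $v<v'$,

$$\int_{\psi_1(u_0)}^{\psi_1(u)}\int_{\psi_2(v)}^{\psi_2(v')}\gamma=\int_{u_0}^{u}\int_v^{v'}\gamma .$$

As $\gamma$ is smooth and positive, $\psi_1$ is a smooth diffeomorphism by the implicit function theorem. The same holds for $\psi_2$. Differentiation gives $(\gamma\circ\Psi)\psi_1'\psi_2'=\gamma$, that is, $\partial_u\partial_v\log J_\Psi=0$. The composition formula is the chain rule.

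By (2.1), $\bar G=pJ_\Phi$ almost everywhere. Equality holds everywhere, because $\bar G$ is monotone and $J_\Phi$ is continuous. Next,

$$\phi_1'(u)=p^{-1}a(u)\int_0^1b(v)c(u,v)\,dv\le p^{-1}\quad\text{a.e.}$$

The conditional laws $c(u,\cdot)$ increase strictly with $u$ in the likelihood ratio order. The integral is therefore nonincreasing in $u$, and strictly decreasing unless $b$ is constant. Since $p<1$, either $a$ or $b$ is not constant. So $\phi_1'$ is nonincreasing, bounded and not constant, which gives the claims for $\phi_1$. The argument for $\phi_2$ is symmetric. ■

## 3.2 Classification of the ignorable censorings

We now state the main result of the paper.

**Theorem 3.2** *Let Assumption 2 hold, and consider product censorings satisfying Assumption 1.*

1. *For each $p\in(0,1)$, at most one of them is ignorable.*
2. *Suppose that at least one is ignorable. Then there exist increasing smooth diffeomorphisms $h_j:(0,1)\to\mathbb R$ and a group $H$, equal to $\mathbb R$ or to $t_0\mathbb Z$ for some $t_0>0$, such that $(X,Y)=(h_1(U_1),h_2(U_2))$ has density*
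$$f(x,y)=A(x)B(y)k(x,y),\qquad k(x+t,y+t)=k(x,y)\ \text{ for all }t\in H,\tag{3.2}$$
*with $A,B,k$ positive and smooth. In these scales, every ignorable censoring has the form*
$$\bar G\ \propto\ \frac{A(x+t)}{A(x)}\,\frac{B(y+t)}{B(y)},\tag{3.3}$$
*where $t=-\log p$ belongs to $H$.*
3. *Conversely, given a density (3.2) and a positive $t\in H$ for which both ratios in (3.3) are nonincreasing and bounded, (3.3) defines an ignorable censoring.*

Part 3 is immediate: the uncensored pairs have density $f(x+t,y+t)$, a translate of $f$. Parts 1 and 2 say that there is no other mechanism, and that one pair of time scales serves for all solutions. They are proved in the Appendix section.

The case where arbitrarily light censoring can be ignored has a simpler description.

**Corollary 3.3** *Under Assumption 2, the following are equivalent.*

1. *There are ignorable product censorings with $p$ arbitrarily close to $1$.*
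2. *There is an ignorable product censoring for every $p\in(0,1)$.*
3. *After smooth increasing changes of scale onto $\mathbb R$, the density is $A(x)B(y)k(x-y)$, where $\log A$ and $\log B$ are concave with derivatives bounded above.*

*The equivalence remains true for censorings of $T_1$ alone if $B=1$ is required in statement 3. The model is then $Y=X+\varepsilon$, with $\varepsilon$ independent of $X$.*

**Proof.** Assume 1. Then $H=\mathbb R$, so $k$ is a function of $x-y$, and (3.3) holds along a sequence $t_m\downarrow0$. The functions $\{\log A(x+t_m)-\log A(x)\}/t_m$ are nonincreasing, and hence so is their limit $(\log A)'$. For fixed $m$, they are bounded above and dominate $(\log A)'(x+t_m)$. The same applies to $B$, which proves 3.

If only $T_1$ is censored, the ratios $B(y+t_m)/B(y)$ are constant. Then $B(y)\propto e^{\beta y}=e^{\beta x}e^{-\beta(x-y)}$ for some $\beta$, and $B$ can be absorbed into $A$ and $k$.

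Assume 3, and let $\kappa$ be the sum of the limits of $(\log A)'$ and $(\log B)'$ at $-\infty$. For every $t>0$, (3.3) is an ignorable censoring with $p=e^{-\kappa t}$. It changes the law of $(X,Y)$, so $\kappa>0$. This proves 2, which implies 1. ■

The last statement of the corollary is a counterpart, for random censoring, of the result of Durante and Jaworski (2012).

**Examples 1 and 2 (continued).** In logarithmic scales, Example 1 has $A(x)=B(x)=\exp\{(1-\alpha/2)x-e^x\}$ and $k(z)\propto\cosh(z/2)^{-\alpha}$. Example 2 has $X=\log T_1$, $Y=\theta^{-1}\log T_2$ and $B=1$.

**Remark.** Neither $\bar G>0$ nor $\gamma>0$ can be dropped from the uniqueness statement. Without the first, the Clayton copula is preserved by censoring at any pair of fixed times. For the second, consider the density proportional to $A(x)A(y)\{2+\sin(x+y)\}$, where $A$ is the logistic density. For $0\le s\le2\pi$, the censorings

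$$\bar G\propto\frac{A(x+s)\,A(y+2\pi-s)}{A(x)A(y)}$$

are distinct and ignorable, and they all have $p=e^{-2\pi}$.

# 4 Archimedean copulas and frailty models

Let $Z$ be a positive nonconstant random variable, and let $z_0\ge0$ be the lower endpoint of its support. Define

$$L(s)=E[e^{-sZ}],\qquad \mathfrak A(u,v)=L\big(L^{-1}(u)+L^{-1}(v)\big),\qquad \nu(I)=E\big[Z^2\,\mathbb 1_{Z-z_0\in I}\big].$$

The function $\mathfrak A$ may serve as the copula of the lifetimes, or as their survival copula. The second choice is the shared frailty model (Oakes (1989)). The answer depends on this choice.

**Theorem 4.1** *Consider product censorings satisfying Assumption 1.*

1. *If $\mathfrak C=\mathfrak A$, none is ignorable. If the condition $\bar G>0$ is dropped, an ignorable one must be deterministic, in the sense that $\bar G$ is the indicator of a rectangle.*
2. *If $\mathfrak A$ is the survival copula, a censoring is ignorable if and only if $z_0>0$ and, for some $\mu>1$ and $\alpha\in(0,2)$,*
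$$\nu(\mu I)=\mu^\alpha\nu(I)\quad\text{for all Borel sets }I,\tag{4.1}$$
$$\bar G(u,v)=\exp\big[-(\mu-1)z_0\{L^{-1}(1-u)+L^{-1}(1-v)\}\big].\tag{4.2}$$
*In that case $p=\mu^{\alpha-2}$.*
3. *In the setting of part 2, there is an ignorable censoring for every $p\in(0,1)$ if and only if $z_0/Z$ has a Beta$(2-\alpha,\alpha)$ law for some $\alpha\in(0,2)$. The copula is then that of Example 1.*

The proof is given in the Appendix section. Condition (4.2) says that each censoring hazard is the same multiple of the corresponding baseline hazard of the frailty model.

The theorem settles the five families in Table 1 of Gribkova and Lopez (2013), for parameters giving positive dependence. For the Clayton, Gumbel and Nelsen 4.2.20 families, $L$ decays more slowly than any exponential, so $z_0=0$. For the Frank and Joe families, $Z$ has an atom at $z_0=1$, whereas (4.1) forces $\nu(\{0\})=0$. Under Assumption 1, no product censoring is ignorable for any of them, in either orientation.

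# 5 Dependent censoring variables

We now allow $C_1$ and $C_2$ to be dependent, while remaining independent of the lifetimes. Let $\mathcal R$ be the class of copulas with a positive $C^2$ density on $[0,1]^2$. It contains the Frank, Plackett and independence copulas. No sign condition is imposed on the local dependence function.

**Theorem 5.1** *Let $\mathfrak C\in\mathcal R$, and consider censorings satisfying Assumption 1.*

1. *Unless $\mathfrak C$ is the independence copula, no product censoring is ignorable.*
2. *For every $\mathfrak D\in\mathcal R$ and every sufficiently small $p>0$, infinitely many censorings have uncensored proportion $p$ and satisfy $\mathfrak C^G=\mathfrak D$.*

Taking $\mathfrak D=\mathfrak C$ gives infinitely many ignorable censorings at a single level. Other choices show that censoring can create, erase or reverse the dependence among the uncensored pairs.

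**Proof.** *Part 1.* Consider an ignorable product censoring, and suppose that $\Phi$ fixes a point $(u_0,v_0)$ of the open square. The lower left and upper right quadrants at this point then keep their probabilities after censoring. So the $\mathfrak C$-average of $\bar G$ over each of them is $p$. But $\bar G\ge\bar G(u_0,v_0)$ on the first and $\bar G\le\bar G(u_0,v_0)$ on the second. Hence $\bar G=p$ almost everywhere on the first, which contradicts Assumption 1.

One component of $\Phi$ thus has no fixed point in $(0,1)$. Its iterates shrink every compact subinterval to an endpoint. By (3.1) and the uniform continuity of $\log c$, we get $\Gamma(R)=\lim_m\Gamma(\Phi^m(R))=0$ for all $R$. So $c$ factorizes, and $c=1$.

*Part 2.* Let $d$ be the density of $\mathfrak D$. Let $M\ge1$ bound the absolute values of the first and mixed derivatives of $\log c$ and $\log d$. Take an increasing $C^2$ diffeomorphism $\phi$ of $[0,1]$ with

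$$-\phi''/\phi'>2M(1+\phi'),\tag{5.1}$$

and put $w(u,v)=d(\phi(u),\phi(v))\,\phi'(u)\phi'(v)/c(u,v)$. Then

$$-\partial_u\log w>M\{1+\phi'(u)\},\qquad-\partial_v\log w>M\{1+\phi'(v)\},$$

and $|\partial_u\partial_v\log w|\le M\{1+\phi'(u)\phi'(v)\}$. It follows that

$$\frac{\partial_u\partial_vw}{w}=\partial_u\log w\ \partial_v\log w+\partial_u\partial_v\log w>0 .$$

Hence $w(u,v)/w(0,0)=\mathbb P(V_1\ge u,V_2\ge v)$ for some random vector $(V_1,V_2)$ in $(0,1]^2$. Set $C_j=F_j^{-1}(V_j)$, with $C_j=\infty$ if $V_j=1$. Then $\bar G=w/w(0,0)$ and $p=1/w(0,0)$. The uncensored pairs have distribution function $\mathfrak D(\phi(u),\phi(v))$, so $\mathfrak C^G=\mathfrak D$.

It remains to find $\phi$. With $K=3M$ and $\lambda>0$, let

$$\phi(u)=\frac{\log\{1+\lambda(1-e^{-Ku})\}}{K_\lambda},\qquad K_\lambda=\log\{1+\lambda(1-e^{-K})\}.$$

Then $-\phi''/\phi'=K+K_\lambda\phi'$, so (5.1) holds for all large $\lambda$. Since $\phi'(0)=\lambda K/K_\lambda$ is continuous in $\lambda$ and tends to infinity, every small $p$ is reached. Small $C^2$ perturbations of $\phi$ supported inside $(0,1)$ preserve (5.1) and $p$. They give distinct censorings, because $\phi$ is a margin of the uncensored law. ■

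Some condition at the boundary is needed for part 2, as the Gaussian copula shows.

**Proposition 5.2** *For a Gaussian copula with correlation $0<|r|<1$, no censoring satisfying Assumption 1 is ignorable, whatever the dependence between $C_1$ and $C_2$.*

**Proof.** Express $\bar G$ and $\phi_j$ in normal scores, so that the $\phi_j$ are increasing bijections of $\mathbb R$. Under ignorability, (2.1) gives

$$\log\bar G(x,y)=\frac r{1-r^2}\{\phi_1(x)\phi_2(y)-xy\}+P(x)+Q(y)\quad\text{a.e.}$$

for some functions $P,Q$. For $y<y'$, the difference $\log\bar G(x,y')-\log\bar G(x,y)$ stays bounded as $x\to-\infty$, because $\bar G$ is positive, nonincreasing and at most one. Thus, for almost all $y<y'$,

$$\lim_{x\to-\infty}\frac{\phi_1(x)}x=\frac{y'-y}{\phi_2(y')-\phi_2(y)} .$$

So $\phi_2$ is affine, and by symmetry so is $\phi_1$. By (2.1), $\log\bar G$ is then a polynomial of degree at most two. Being nonincreasing in each variable, it is affine. Being bounded above, it is constant. This contradicts Assumption 1. ■

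# 6 Appendix

## 6.1 A rigidity lemma

We use the following classical result. The affine transformations of a connected manifold with a linear connection form a Lie transformation group for the compact-open topology (Kobayashi and Nomizu (1963), Chapter VI, Theorem 1.5).

Apply it to the Levi-Civita connection of $\gamma\,du\,dv$. By Lemma 3.1, $\mathcal G$ is a closed subgroup of the affine group, hence a finite-dimensional Lie group. Its Lie algebra $\mathfrak g$ consists of complete smooth vector fields $\xi=\xi_1(u)\partial_u+\xi_2(v)\partial_v$. Their flows preserve $\Gamma$, so that

$$\partial_u(\xi_1\gamma)+\partial_v(\xi_2\gamma)=0.\tag{6.1}$$

Conjugation by $\Phi\in\mathcal G$ acts on $\mathfrak g$ as the push-forward $\Phi_*$, which is an automorphism.

**Lemma 6.1** *Let Assumption 2 hold, and let $\Phi,\Psi\in\mathcal G$. Suppose that neither $\phi_1$ nor $\phi_2$ has a fixed point in $(0,1)$. If $\Phi^m\Psi\Phi^{-m}$ tends to the identity locally uniformly as $m\to\infty$, then $\Psi$ is the identity.*

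**Proof.** Suppose that $\Psi$ is not the identity. For large $m$, write $\Phi^m\Psi\Phi^{-m}=\exp\zeta_m$, with $\zeta_m\ne0$ and $\zeta_m\to0$ in $\mathfrak g$. Local injectivity of the exponential gives $\zeta_{m+1}=\Phi_*\zeta_m$ for large $m$. Hence the smallest modulus $r$ of an eigenvalue of $\Phi_*$ satisfies $0<r<1$.

Let $\mathfrak z$ be the real invariant subspace spanned by the generalized eigenspaces of modulus $r$. The bracket of two generalized eigenvectors lies in the generalized eigenspace of the product of their eigenvalues. Since $r^2<r$, the elements of $\mathfrak z$ commute. Choose $\xi\ne0$ in $\mathfrak z$, and put $\eta=\Phi_*\xi$. Then $\Phi_*^m\xi\to0$, and

$$\xi_j\eta_j'-\eta_j\xi_j'=0,\qquad j=1,2.\tag{6.2}$$

*First case: some $\xi_j$ has no zero.* By (6.2), $\eta_j=\lambda\xi_j$ for a constant $\lambda$. It is positive because $\phi_j$ is increasing. It is less than one because $\Phi_*^m\xi\to0$. As $\xi_j$ is complete, $x=\int du/\xi_j(u)$ maps $(0,1)$ onto $\mathbb R$. In this coordinate $\phi_j$ is affine with slope $\lambda\ne1$. It therefore has a fixed point, a contradiction.

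*Second case: $\xi_1(u_0)=\xi_2(v_0)=0$ for some $(u_0,v_0)$.* Equation (6.1) at this point gives $\xi_1'(u_0)=-\xi_2'(v_0)$. Call this number $\theta$. Integrating (6.1) along the lines $v=v_0$ and $u=u_0$, we obtain

$$\xi_1(u)\gamma(u,v_0)=\theta\int_{u_0}^u\gamma(s,v_0)\,ds,\qquad \xi_2(v)\gamma(u_0,v)=-\theta\int_{v_0}^v\gamma(u_0,s)\,ds .$$

Since $\xi\neq0$, we have $\theta\ne0$, and $u_0$ is the only zero of $\xi_1$. The only zero of $\eta_1$ is then $\phi_1(u_0)$. But (6.2) at $u_0$ gives $\eta_1(u_0)=0$. So $\phi_1(u_0)=u_0$, again a contradiction. ■

## 6.2 Proof of Theorem 3.2

Suppose that an ignorable product censoring exists, and fix the map $\Phi$ of one of them. Let $\mathcal H\subset\mathcal G$ be the group generated by the maps of all ignorable product censorings.

For $\Psi\in\mathcal H$, write $\log J_\Psi(u,v)=P_\Psi(u)+Q_\Psi(v)$. The limits $P_\Psi(0+)$, $Q_\Psi(0+)$ and

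$$\rho_j(\Psi)=\lim_{u\to0}\log\{\psi_j(u)/u\}$$

exist and are finite. Indeed, this holds for the generators by Lemma 3.1, and it is preserved by composition and inversion. Put $\chi(\Psi)=\log J_\Psi(0+,0+)$. Then $\rho_1,\rho_2,\chi$ are homomorphisms from $\mathcal H$ to $(\mathbb R,+)$. All three are positive at $\Phi$, and $\chi=-\log p$ for the map of an ignorable censoring.

**1. The group $\mathcal H$ is commutative.**

The function $\phi_j^m$ is increasing and concave, and vanishes at zero. Hence

$$|\log\phi_j^m(z')-\log\phi_j^m(z)|\le|\log z'-\log z| .$$

Apply this with $z=\phi_j^{-m}(u)$, which tends to zero, and $z'=\psi_j(z)$. We get

$$\limsup_{m\to\infty}\left|\log\frac{\phi_j^m\psi_j\phi_j^{-m}(u)}{u}\right|\le|\rho_j(\Psi)|.\tag{6.3}$$

If $\Psi$ is a commutator, then $\rho_1(\Psi)=\rho_2(\Psi)=0$. So $\Phi^m\Psi\Phi^{-m}$ tends to the identity pointwise, and locally uniformly by monotonicity. By Lemma 6.1, $\Psi$ is the identity. Thus $\mathcal H$ is commutative, and (6.3) becomes

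$$|\log\{\psi_j(u)/u\}|\le|\rho_j(\Psi)|,\qquad 0<u<1,\ \Psi\in\mathcal H.\tag{6.4}$$

If $\psi_j$ fixes $u_0$, it fixes the points $\phi_j^{-m}(u_0)\to0$, so that $\rho_j(\Psi)=0$. Together with (6.4), this shows that $\psi_j(u)-u$ has the sign of $\rho_j(\Psi)$ at every $u$, the sign zero included.

**2. The numbers $\rho_1(\Psi)$ and $\rho_2(\Psi)$ have the same sign.**

Define

$$\omega(u)=P_\Psi(\phi_1(u))-P_\Psi(u)-P_\Phi(\psi_1(u))+P_\Phi(u).$$

The identity $J_{\Psi\Phi}=J_{\Phi\Psi}$ shows that $\omega(u)$ equals a function of $v$ alone, so $\omega$ is constant. Letting $u\to0$ gives $\omega=0$.

We now compute $\omega$ in a second way. Put $u_1=\phi_1(u)$, $u_2=\psi_1(u)$ and $u_3=\phi_1(u_2)=\psi_1(u_1)$. For any $v$,

$$\omega=\log\frac{J_\Psi(u_1,v)\,J_\Phi(u,v)}{J_\Psi(u,v)\,J_\Phi(u_2,v)} .$$

The derivative factors cancel, because $\psi_1'(u_1)\phi_1'(u)=\phi_1'(u_2)\psi_1'(u)$. With $\ell=\log c$, this leaves

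$$\begin{aligned}\omega&=\ell(u_3,\psi_2(v))-\ell(u_2,\psi_2(v))+\ell(u_2,v)-\ell(u_3,\phi_2(v))+\ell(u_1,\phi_2(v))-\ell(u_1,v)\\&=\int_{u_2}^{u_3}\!\int_v^{\psi_2(v)}\gamma\;-\;\int_{u_1}^{u_3}\!\int_v^{\phi_2(v)}\gamma ,\end{aligned}$$

where the integrals are oriented.

If the two signs differ, then after replacing $\Psi$ by $\Psi^{-1}$ if necessary, we have $\rho_1(\Psi)\ge0\ge\rho_2(\Psi)$, with at least one strict inequality. By step 1, $u_3\ge u_1$ and $\psi_2(v)\le v$, again with at least one strict inequality. Since $u_3>u_2$ and $\phi_2(v)>v$, we get $\omega<0$, a contradiction.

**3. Uniqueness.**

By step 2 and (6.4), $\rho_1$ is injective. If $\rho_1(\Psi)>0$, then $\rho_2(\Psi)>0$, and

$$\int_0^u\!\int_0^uJ_\Psi\,c=\mathfrak C(\psi_1(u),\psi_2(u))\ge\mathfrak C(u,u)>0 .$$

Dividing by $\mathfrak C(u,u)$ and letting $u\to0$ gives $\chi(\Psi)\ge0$.

Thus $\rho_2$ and $\chi$ are nondecreasing additive functions of $\rho_1$ on a subgroup of $\mathbb R$. Such functions are linear. Evaluation at $\Phi$ shows that both slopes are positive. In particular, $\chi$ is injective. So $p$ determines the map of an ignorable censoring, and the map determines $\bar G$ by Lemma 3.1. This proves part 1.

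**4. Construction of the time scales.**

Let $\Psi_t=(\psi_{t,1},\psi_{t,2})$ be the element of $\mathcal H$ with $\chi(\Psi_t)=t$. Let $H$ be the closure of $\chi(\mathcal H)$, so that $H=\mathbb R$ or $H=t_0\mathbb Z$ with $t_0>0$. We construct $h_j$ such that

$$h_j\circ\psi_{t,j}=h_j+t,\qquad t\in H.\tag{6.5}$$

Suppose that $H=\mathbb R$. Applying (6.4) to $\Psi_s\Psi_t^{-1}$ gives $\sup|\psi_{s,j}-\psi_{t,j}|\le K|s-t|$ for a constant $K$. So $t\mapsto\Psi_t$ extends to a continuous one-parameter subgroup of $\mathcal G$. This subgroup is the flow of some $\xi\in\mathfrak g$. It contains $\Phi$ at a positive time, so $\xi_j>0$ everywhere. We take $h_j=\int du/\xi_j(u)$.

Suppose that $H=t_0\mathbb Z$. The diffeomorphism $\psi=\psi_{t_0,j}$ satisfies $\psi(u)>u$. Let $\theta\ge0$ be smooth, compactly supported in $(0,1)$, and positive on $[1/2,\psi(1/2)]$. Take $h_j'$ proportional to the locally finite sum $\sum_{m\in\mathbb Z}(\theta\circ\psi^m)(\psi^m)'$. Then $h_j\circ\psi-h_j$ is a positive constant, which we normalize to $t_0$.

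In the scales (6.5), $J_{\Psi_t}=f(x+t,y+t)/f(x,y)$, and this function factorizes for every $t\in H$. If $H=\mathbb R$, then $\partial_x\partial_y\log f$ is a function of $x-y$, and two integrations give (3.2).

If $H=t_0\mathbb Z$, write $\log J_{\Psi_{t_0}}=P(x)+Q(y)$. Choose a smooth function $e$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and set

$$\log A(x)=\sum_{m\ge1}(eP)(x-mt_0)-\sum_{m\ge0}\{(1-e)P\}(x+mt_0).$$

The sums are locally finite, and $A(x+t_0)/A(x)=\exp P(x)$. Define $B$ from $Q$ in the same way. Then $k=f/(AB)$ satisfies (3.2).

Finally, an ignorable censoring has $\bar G=pJ_{\Psi_t}$ with $t=-\log p$, which is (3.3). ■

## 6.3 Proof of Theorem 4.1

Put $X_j=L^{-1}(U_j)$ in part 1, and $X_j=L^{-1}(1-U_j)$ in parts 2 and 3. In both cases $(X_1,X_2)$ has density $L''(x+y)$ on $(0,\infty)^2$, where

$$L''(s)=e^{-z_0s+g(s)},\qquad g(s)=\log\int e^{-s\zeta}\,\nu(d\zeta).$$

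The function $g$ is strictly decreasing. Moreover $g'(s)\to0$ as $s\to\infty$, because the support of $\nu$ starts at zero.

Let $w(x,y)$ denote $\bar G$ in these scales. It is a product. Up to a null set, it is positive exactly on some $(s_1,\infty)\times(s_2,\infty)$, with $s_1=s_2=0$ under Assumption 1. Ignorability means that the uncensored pairs are distributed as $(\sigma_1(X_1),\sigma_2(X_2))$, for increasing bijections $\sigma_j:(0,\infty)\to(s_j,\infty)$. These are locally absolutely continuous, since the margins involved have positive densities. Therefore

$$w(\sigma_1(x),\sigma_2(y))\,L''(\sigma_1(x)+\sigma_2(y))\,\sigma_1'(x)\sigma_2'(y)=p\,L''(x+y)\quad\text{a.e.}\tag{6.6}$$

As for (3.1), the function

$$D(x,y)=g(\sigma_1(x)+\sigma_2(y))-g(x+y)$$

has vanishing mixed differences. So $D(x,y)-D(x,y')$ does not depend on $x$. It tends to zero as $x\to\infty$, because $g'\to0$. Hence $D$ does not depend on $y$, and by symmetry it is a constant $\kappa$.

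Since $g$ is injective, $\sigma_1(x)+\sigma_2(y)$ is a function of $x+y$. The increasing solutions of this Pexider equation are $\sigma_j(x)=x/\mu+s_j$, with a common $\mu>0$. Substitution into (6.6) gives, where $w>0$,

$$w(x,y)=p\mu^2e^{-\kappa+\mu z_0(s_1+s_2)}\exp\{-(\mu-1)z_0(x+y)\}.\tag{6.7}$$

*Part 1.* Here $w$ is nondecreasing and bounded. By (6.7), it is constant where it is positive, and the constant is $\bar G(0+,0+)=1$. So $\bar G$ is the indicator of a rectangle, which Assumption 1 excludes.

*Part 2.* Here $s_1=s_2=0$, and $w$ is nonincreasing and not constant, with $w(0+,0+)=1$. Then (6.7) gives $z_0>0$, $\mu>1$, formula (4.2), and $p=e^\kappa\mu^{-2}$.

The identity $D=\kappa$ reads $g(s/\mu)=g(s)+\kappa$, so $\kappa>0$. Writing $e^\kappa=\mu^\alpha$, we have $\alpha>0$, and $\alpha<2$ because $p<1$. By uniqueness of Laplace transforms, this identity is equivalent to (4.1). Conversely, (4.1) and (4.2) give (6.6) with $\sigma_j(x)=x/\mu$.

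*Part 3.* We have $0<\nu([0,1])<\infty$. By (4.1), $\nu([0,\mu^m])=\mu^{m\alpha}\nu([0,1])$ for all $m\ge1$. Thus $\alpha$ is the growth exponent of $\nu([0,\zeta])$, and does not depend on $\mu$. Every $p$ therefore occurs if and only if $z_0>0$ and (4.1) holds for every $\mu>1$, that is, $\nu([0,\zeta])\propto\zeta^\alpha$.

This means that $Z$ has density proportional to $z^{-2}(z-z_0)^{\alpha-1}$ on $(z_0,\infty)$. Equivalently, $z_0/Z$ is Beta$(2-\alpha,\alpha)$. Then $L''(s)\propto s^{-\alpha}e^{-z_0s}$, which is Example 1 up to scale. ■
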